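\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TM}{\mathsf{M}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\nout}{N^{\mathrm{out}}}
\newcommand{\eps}{\epsilon}

\title{Online Learning with Feedback Graphs:\\ Beyond the Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of online learning with a feedback graph grows as $T^{1/2}$, $T^{2/3}$ or $T$, and the same rates govern all nontrivial finite partial monitoring games. We determine what replaces this list when the loss sequence must be generated by a known finite automaton. With full feedback, the regret is either bounded or of order $\sqrt T$, and linear programming decides which. With bandit feedback, the possible regret exponents are exactly the numbers in $[0,1/2]$ that are upper limits of computable sequences of rationals. The same characterization holds with $[0,2/3]$ for every weakly observable graph, and with $[0,1]$ for every unobservable graph in which no single action sees all that can be seen. We also show that it is undecidable whether a two-armed bandit problem with binary losses has at most logarithmic regret, and undecidable whether a finite game with an unobservable action can be learned at all. The last result extends to partial monitoring against an unrestricted environment, once the signal may depend on the last two outcomes.
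\end{abstract}

\section{Introduction}

In online learning, a player repeatedly picks one of $K$ actions, and pays a loss that the environment has assigned to it beforehand. His regret after $T$ rounds is the amount by which his total loss exceeds that of the best single action. How small he can keep it depends on what he sees. With \emph{full feedback} he sees every loss \citep{FS97}, and with \emph{bandit feedback} only his own \citep{Auer02}. More generally, a \emph{feedback graph} lists the losses that each action reveals \citep{MS11}.

\citet{ACDK15} classified all feedback graphs, including those in which the player may not see his own loss. Strongly observable graphs have minimax regret of order $T^{1/2}$, weakly observable graphs $T^{2/3}$, and unobservable graphs $T$. Later work sharpened the dependence on the graph \citep{Chen21,Eldowa23,KC23}. The same three rates, together with zero, exhaust all finite partial monitoring games \citep{Bartok14,LS19}. These results suggest that a finitely described online problem has one of a few rates, and that its description tells us which.

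Both classifications, however, assume that what the environment may do today does not depend on what it did yesterday. Consider the police officer of \citet{ACDK15}, who learns of the crimes at every location except the one he guards. He may know that a gang never strikes twice in a row at one place, or that it moves only between adjacent districts. Such knowledge lets him predict some losses and infer others that he never sees. Rules of this kind are described by a finite automaton whose edges are labeled by loss vectors. The environment chooses any walk in the automaton, and the player knows the automaton but not the walk. An automaton with one state gives a finite partial monitoring game, so nothing new happens there. We ask which rates occur with finitely many states, and how the answer depends on the graph.

Our main result is an exact description of the possible regret exponents. For full feedback they are $0$ and $1/2$. For bandit feedback they are all the numbers in $[0,1/2]$ that are upper limits of computable sequences of rationals. For every weakly observable graph they are all such numbers in $[0,2/3]$. For unobservable graphs in which no action sees every observable loss, they are all such numbers in $[0,1]$. The three classical exponents thus become the right endpoints of three intervals, within which the only restriction comes from computability. Two families of graphs remain outside our characterization; we identify them in Section~\ref{sec:main}.

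Several consequences are unexpected. There is a two-armed bandit problem with binary losses whose minimax regret is $\Theta(T^{1/3})$, another whose exponent is $1/\pi$, and another whose exponent is not computable. No algorithm can tell whether such a problem has regret $O(\ln T)$ or $\Omega(\sqrt T)$. The officer's graph, the loopless clique, is as easy as full feedback against an unrestricted environment, yet here it behaves like the bandit graph. Finally, on a fixed graph with three vertices, learnability itself is undecidable. Hence no checkable observability condition can characterize learnability for finite-state environments.

Constrained environments were studied in general by \citet{RST11}, and \citet{MY17} use automata to describe the comparators instead of the losses. The closest earlier result is due to \citet{L22}, who obtains every exponent in $[1/2,1]$ in partial monitoring with \emph{infinitely many} outcomes, by combining finite games of growing difficulty from \citet{LS19}. We also combine games of growing difficulty, but must generate all of them by one finite automaton and embed them in a prescribed graph. The independence results of \citet{BD19} and \citet{HY23} concern uncountable classes, whereas our games are finite objects. Planning under partial observation is undecidable \citep{MHC03}, but there the player steers the hidden state, while here he has no effect on it. In form, our theorem resembles the description of the entropies of multidimensional shifts by \citet{HM10}.

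Section~\ref{sec:setting} gives the model and the main theorems. Section~\ref{sec:full} treats full feedback. Sections~\ref{sec:cube} and~\ref{sec:weak} construct games with prescribed rates, and Section~\ref{sec:proofs} assembles the proofs. The appendices contain three deferred lemmas and the extension to partial monitoring.

\section{Problem Setting and Main Results}
\label{sec:setting}

Let $G=(V,E)$ be a directed graph on $K\ge2$ actions, with self-loops allowed. Action $i$ \emph{observes} $j$ if $(i,j)\in E$, and $\nout(i)$ is the set of vertices that $i$ observes. A \emph{loss automaton} $\A$ is a finite directed multigraph with a start state, in which every state has an outgoing edge and every edge is labeled by a function $\ell:V\to[0,1]\cap\mathbb Q$. A loss sequence is \emph{legal} if it labels a walk from the start state.

The player knows $G$, $\A$ and $T$. The environment secretly fixes a legal sequence $\ell_1,\dots,\ell_T$. On round $t$ the player draws $I_t$, pays $\ell_t(I_t)$, and sees $\ell_t(j)$ for $j\in\nout(I_t)$. The minimax regret and its \emph{exponent} are
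\begin{align*}
R(G,\A,T)&=\min_{\text{player}}\ \max_{\text{legal }\ell_1,\dots,\ell_T}\Big\{\E\sum_{t=1}^T\ell_t(I_t)-\min_{i\in V}\sum_{t=1}^T\ell_t(i)\Big\},\\
\rho(G,\A)&=\limsup_{T\to\infty}\frac{\ln\max\{R(G,\A,T),1\}}{\ln T}.
\end{align*}
We write $R(T)$ when the game is clear. Implicit constants may depend on $G$ and $\A$.

\subsection{Main Results}
\label{sec:main}

The first three notions below are from \citet{ACDK15}. The fourth was introduced by \citet{CB26} in their study of switching costs.

\begin{definition*}[Observability]
A vertex is observable if some action observes it, and $G$ is \emph{observable} if all vertices are. It is \emph{strongly observable} if each vertex is observed by itself or by all the other actions. It is \emph{weakly observable} if it is observable without being strongly observable. It is \emph{strongly revealing} if, of any two distinct actions, one observes both.
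\end{definition*}

\begin{definition*}[Spectrum]
The \emph{spectrum} $\Sp(G)$ is the set of exponents $\rho(G,\A)$ over all loss automata $\A$. We denote by $\Pi$ the set of real numbers of the form $\limsup_k b_k$, where $b_1,b_2,\dots$ is a computable sequence of rationals.
\end{definition*}

The set $\Pi$ is the class $\Pi_2$ of \citet{ZW01}. It is countable and strictly contains the computable reals. We call $G$ \emph{complete} if $E=V\times V$.

\begin{theorem}
\label{th:main}
The spectrum of a feedback graph $G$ is
\begin{enumerate}[label=(\roman*),nosep]
\item $\{0,1/2\}$ if $G$ is complete;
\item $\Pi\cap[0,1/2]$ if $G$ is strongly observable but not strongly revealing;
\item $\Pi\cap[0,2/3]$ if $G$ is weakly observable;
\item $\Pi\cap[0,1]$ if $G$ is not observable and no action observes all observable vertices.
\end{enumerate}
In cases (ii) and (iv), every rational $\rho$ in the interior of the interval is attained with $R(T)=\Theta(T^\rho)$. In case (ii) with $K=2$, binary losses suffice.
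\end{theorem}

\begin{theorem}
\label{th:undec}
Fix a graph $G$ in one of the four cases of Theorem~\ref{th:main}. Given $\A$,
\begin{enumerate}[label=(\roman*),nosep]
\item it is decidable whether $R(T)=O(1)$ or $R(T)=\Theta(\sqrt T)$;
\item no algorithm distinguishes $R(T)=O(\ln T)$ from $R(T)=\Omega(\sqrt T)$, even with binary losses when $K=2$;
\item no algorithm distinguishes exponent $\rho$ from exponent $\rho'$, for any fixed rationals $0<\rho<\rho'<2/3$;
\item no algorithm distinguishes $R(T)=O(\ln^2T)$ from $R(T)=\Omega(T)$.
\end{enumerate}
\end{theorem}

Cases (i) and (ii) cover all undirected graphs with self-loops. Deleting two self-loops from the complete graph moves it from the first case to the second. An example of case (iv) is the two-armed bandit graph with an added isolated vertex. We do not determine the spectrum of incomplete strongly revealing graphs, such as apple tasting, or of unobservable graphs in which one action observes everything observable.

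\subsection{Building Blocks}
\label{sec:blocks}

We specify automata by regular languages of \emph{blocks}, which are finite loss sequences. The legal sequences are then the prefixes of concatenations of blocks. Two devices recur.

A \emph{public bit} is a round in which all actions have the same loss, $0$ or $1$. It does not affect the regret, and any action with an outgoing edge reads it. We use public bits to announce the structure of a block to the player.

Suppose that $i\ne j$ and that neither action observes $i$. A \emph{hidden round} of value $z\in[-\frac12,\frac12]$ has $\ell(i)=\frac12-z$, $\ell(j)=\frac12$, and loss $1$ elsewhere. A \emph{blind bet} of value $z$ is a hidden round of value $z$ followed by one of value $-z$. Each of $i$ and $j$ loses exactly $1$ in a bet. The player \emph{stakes} $h\in[-1,1]$ by playing $i$ with probability $\frac{1+h}2$ in the first round and $\frac{1-h}2$ in the second, and $j$ otherwise. His expected loss is $1-hz$, so he gains $hz$ against both actions.

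Call $f:\mathbb N\to\mathbb N\cup\{0,\infty\}$ \emph{linear-time} if a multitape Turing machine maps $1^d$ to $1^{f(d)}$, or to the symbol $\infty$, in $O(d)$ steps. The following lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:slow}
Let $\beta\in\Pi$ and $0<\beta<P$ with $P$ an integer. There is a linear-time $f$ with $f(d)\le Pd$ and $\limsup_d f(d)/d=\beta$. A machine for $f$ and its time bound can be computed from $P$ and a program for a sequence defining $\beta$.
\end{lemma}

\section{An Algorithm for Full Feedback}
\label{sec:full}

\begin{theorem}
\label{th:full}
If $G$ is complete, then $R(T)=O(1)$ or $R(T)=\Theta(\sqrt T)$, and one can decide which from $\A$.
\end{theorem}

The algorithm perturbs Hedge so that a predictable gain pays for its second-order term; a similar principle appears in \citet{CB26}. Recall that Hedge plays $q_t(i)\propto\exp(-\eta\sum_{r<t}\ell_r(i))$. For $\eta\le1$, the standard second-order bound \citep[e.g.,][Lemma~10, applied to centered losses]{ACDK15} reads
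\begin{equation}
\label{eq:hedge}
\sum_t q_t\cdot\ell_t-\min_i\sum_t\ell_t(i)\le\frac{\ln K}\eta+\eta\sum_t\sum_{i<j}q_t(i)q_t(j)\big(\ell_t(i)-\ell_t(j)\big)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:full}]
By the subset construction, we may assume that $\A$ is deterministic and all its states are reachable. The player then knows the state $s_t$ before round $t$. Let $\ell_e$ be the label of edge $e$. For $i\ne j$, an \emph{$ij$-tie} is a circulation $x\ge0$ on the edges such that $\sum_ex_e|\ell_e(i)-\ell_e(j)|>0$ and
\[
\sum_{e\text{ leaving }s}x_e\big(\ell_e(k)-\ell_e(a)\big)\ge0\qquad\text{for all states }s,\ k\in V,\ a\in\{i,j\}.
\]
Linear programming decides whether a tie exists.

Suppose that one does, and normalize it to have total mass $1$. It defines a stationary Markov chain on the edges. The environment walks to a state drawn from the stationary law and then follows the chain; the initial walk changes the regret by $O(1)$. Given the past, both $i$ and $j$ minimize the expected loss of each round. The expected regret is therefore at least $\frac12\E|Z|-O(1)$, where $Z$ is the sum of $\ell_t(i)-\ell_t(j)$ over $T-O(1)$ steps of the chain. This is a martingale with bounded increments, so $\E Z^2=\Omega(T)$ and $\E Z^4=O(T^2)$. H\"older's inequality gives $\E|Z|=\Omega(\sqrt T)$, and \eqref{eq:hedge} gives the matching upper bound.

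Suppose that there is no tie. By Farkas' lemma, for each $i<j$ there are numbers $\alpha_{ij}(s,k),\alpha_{ji}(s,k)\ge0$ and $\psi_{ij}(s)$ such that every edge from $s$ to $s'$ with label $\ell$ satisfies
\begin{equation}
\label{eq:farkas}
|\ell(i)-\ell(j)|+\sum_k\alpha_{ij}(s,k)\big(\ell(k)-\ell(i)\big)+\sum_k\alpha_{ji}(s,k)\big(\ell(k)-\ell(j)\big)\le\psi_{ij}(s)-\psi_{ij}(s').
\end{equation}
With $\mathbf e_k$ denoting the unit vectors, the player draws $I_t$ from
\[
p_t=q_t+2\eta\sum_{i\ne j}q_t(i)q_t(j)\sum_k\alpha_{ij}(s_t,k)(\mathbf e_k-\mathbf e_i).
\]
This is a probability vector if $\eta$ is a small constant. Put $v_t=\sum_{i<j}q_t(i)q_t(j)|\ell_t(i)-\ell_t(j)|$. By \eqref{eq:hedge} and \eqref{eq:farkas}, the regret is at most
\[
\frac{\ln K}\eta-\eta\sum_tv_t+2\eta\sum_t\sum_{i<j}q_t(i)q_t(j)\big(\psi_{ij}(s_t)-\psi_{ij}(s_{t+1})\big).
\]
The Hedge update gives $|q_{t+1}(i)-q_t(i)|\le e^\eta\eta\,q_t(i)\sum_jq_t(j)|\ell_t(i)-\ell_t(j)|$, so $\|q_{t+1}-q_t\|_1\le6\eta v_t$. Let $\Psi=\max|\psi_{ij}(s)|$. Summation by parts bounds the last double sum by $\Psi(1+6\eta\sum_tv_t)$. If $12\eta\Psi\le1$, the regret is at most $(\ln K)/\eta+2\eta\Psi$ for all $T$.
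\end{proof}

\section{Strongly Observable and Unobservable Graphs}
\label{sec:cube}

In this section the environment is made to leak a weak hint about a secret sign. It displays one step of a computation, in such a way that the player sees the configuration either before or after the step, without knowing which. The secret is the parity of the earlier configuration. In a long computation, almost every configuration occurs once in each role, so the hint is weak. If all computations terminate, however, the remaining running time always yields some advantage.

Long chains of outcomes with alternating signs were used for lower bounds by \citet{LS19}. Letting the player read one of two bits is the oblivious transfer primitive of cryptography \citep[see][]{Kilian88}.

\subsection{Hints from Machines on the Cube}

For a binary string $x$, let $\chi(x)=(-1)^{\sum_kx_k}$. A \emph{move} is a pair $(w,\zeta)$, where $w$ is a word over $\{0,1,*\}$ with one or two stars and $\zeta\in\{\pm1\}$ is its \emph{sign}. A \emph{completion} replaces each star by a bit. The completions with $\chi=\zeta$ are the \emph{tails} of the move, and the others are its \emph{heads}. A \emph{cube machine} is a set of moves in which the words of each sign form a regular language.

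A controller runs the machine as follows. At a string $x$ it picks a move that has $x$ as a tail, and the string is replaced by a uniformly random head of that move. The run stops when no move is available. Let $g(x)$ be the supremum, over controllers, of the expected number of moves from $x$, and let
\[
\tau(n)=\max\big\{1,\ \max_{|x|\le n}g(x)\big\}.
\]
A \emph{balanced run} of width $n$ and length $L$ is a random sequence $x_0,\mu_1,x_1,\dots,\mu_L,x_L$ of $n$-bit strings and moves. We require that $L\ge2$ is even, that $x_0$ is deterministic, and that, given $\mu_k$, the string $x_{k-1}$ is uniform on its tails and $x_k$ is uniform on its heads.

Write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the standard facts that $H^2$ does not increase under randomized maps, that it is subadditive over products, and that $\TV\le H$.

\begin{lemma}
\label{lem:hint}
\begin{enumerate}[label=(\alph*),nosep]
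\item If $\tau(n)<\infty$, there is a function $h$ from binary strings to $[-1,1]$, vanishing on strings longer than $n$, such that a uniform completion $x$ of any move $(w,\zeta)$ with $|w|\le n$ satisfies $\zeta\,\E h(x)\ge1/(2\tau(n))$.
\item If there is a balanced run of width $n$ and length $L$, there are distributions $\D_\pm$ on moves of length $n$ and sign $\pm1$ whose uniform completions have laws $P_\pm$ with $H^2(P_+,P_-)\le12/L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $h=\chi g/\tau(n)$ on strings of length at most $n$. The value of $g$ at each tail exceeds its average over the heads by at least $1$. Half of the completions are tails, where $\zeta\chi=1$, and half are heads, where $\zeta\chi=-1$.

(b) Let $\nu_k$ be the law of $x_k$. A uniform completion of $\mu_k$ has law $(\nu_{k-1}+\nu_k)/2$, and the sign of $\mu_k$ is $(-1)^{k-1}\chi(x_0)$. Put $c_k=\min\{k,L+1-k\}^2$ for $0\le k\le L+1$, and $Z=\sum_kc_k\ge L^3/12$. Since $L$ is even, the odd and even indices each carry weight $Z/2$.

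One distribution picks an odd $k$ with probability $2c_k/Z$ and outputs $\mu_k$. The other does the same with even $k$. Both completion laws are mixtures of $\nu_0,\dots,\nu_L$, and the weight of $\nu_k$ is $c_k/Z$ in one and $c_{k+1}/Z$ in the other. Hence
\[
H^2(P_+,P_-)\le\frac1Z\sum_{k=0}^L\big(\sqrt{c_k}-\sqrt{c_{k+1}}\big)^2=\frac LZ\le\frac{12}{L^2}.\qedhere
\]
\end{proof}

For example, the moves $(1^k{*}0^l,(-1)^k)$ with $k,l\ge0$ form a \emph{unary counter}. It has $\tau(n)=n$, and a balanced run of width and length $n$ for each even $n$. The next lemma, proved in Appendix~\ref{app:proofs}, provides all the other running times that we need.

\begin{lemma}
\label{lem:program}
From a machine and a time bound for a linear-time $f$, one can compute a cube machine such that, for some constant $C$,
\begin{enumerate}[label=(\alph*),nosep]
\item $\tau(n)\le C\log_2(2n)\max_{1\le d\le\log_2(2n)}2^{f(d)}$ for all $n$;
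\item for each $d\ge1$ and each even $L$ with $2\le L\le2d\,2^{f(d)}$, there is a balanced run of length $L$ and width at most $C2^d$.
\end{enumerate}
\end{lemma}

\subsection{Strongly Observable Graphs}

\begin{theorem}
\label{th:strong}
Let $G$ be strongly observable but not strongly revealing. From any cube machine one can compute a loss automaton such that, for all $n$ and $T$,
\[
R(T)=O\big(\tau(n)+\sqrt{T/n}\big).
\]
If there is a balanced run of width $n$ and length $L$, then also $R(T)\ge c\min\{L,\sqrt{T/n}\}-1$ for an absolute constant $c>0$. When $K=2$ the losses are binary.
\end{theorem}

In particular, the unary counter gives regret $\Theta(T^{1/3})$.

\begin{proof}
Take $u\ne v$ such that neither observes both. By strong observability, each of $u,v$ is observed by $u$ or by $v$. So each of these actions sees exactly one of the two losses, and they see different ones. Let $\kappa=1$ if $K=2$, and $\kappa=1/4$ otherwise.

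\emph{Blocks.} The idle block is a single public $0$. The block of a move $(w,\zeta)$ has three parts.
\begin{enumerate}[nosep]
\item For each symbol of $w$, there is a public $1$ and then a \emph{symbol round}. In this round $(\ell(u),\ell(v))$ is $(\kappa b,\kappa b)$ if the symbol is the bit $b$, and either $(0,\kappa)$ or $(\kappa,0)$ if it is a star.
\item There is a public $0$ and then a \emph{quiz round}, where $(\ell(u),\ell(v))$ is $(0,\kappa)$ if $\zeta=1$ and $(\kappa,0)$ otherwise.
\item Three public bits announce $D=\kappa^{-1}\sum(\ell(v)-\ell(u))\in\{-3,\dots,3\}$, the sum being over the block.
\end{enumerate}
All other actions have loss $1$ in symbol and quiz rounds, so the best action is $u$ or $v$. The blocks form a regular language. Define the \emph{gain} of a strategy as the average loss of $u$ and $v$ minus its own loss, in units of $\kappa/2$. Thus $u$ gains $D$ in a block and $v$ gains $-D$.

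\emph{Upper bound.} Assume $\tau(n)<\infty$, take $h$ from Lemma~\ref{lem:hint}(a), and set
\[
\eta=\tfrac1{36}\min\{1/\tau(n),\sqrt{n/T}\},\qquad\Phi(S)=\eta^{-1}\ln(2\cosh\eta S)\ge|S|.
\]
At the start of a block, let $S$ be the sum of the values announced so far, and $\theta=\Phi'(S)=\tanh\eta S$. With probability $|\theta|$ the player plays the leader throughout the block, namely $u$ if $\theta>0$ and $v$ otherwise. With the remaining probability, he plays $u$ or $v$ uniformly and independently in each symbol round. He then reads a uniform completion $x$ of $w$, and plays $u$ in the quiz round with probability $(1+h(x))/2$. His expected gain is
\[
\theta D+(1-|\theta|)\,\zeta\,\E h(x).
\]
Within distance $3$ of $S$ we have $\Phi''\le e^{6\eta}\eta(1-\theta^2)\le4\eta(1-|\theta|)$. Therefore
\[
\Phi(S+D)-\Phi(S)\le\theta D+18\eta(1-|\theta|).
\]
If $|w|\le n$, the expected gain is at least this increment, since $18\eta\le1/(2\tau(n))$. Idle blocks change nothing. There are at most $T/n$ longer blocks, each with a deficit of at most $18\eta$, and an unfinished block contributes $O(1)$. Summing, the regret in units of gain is at most $(\ln2)/\eta+18\eta T/n+O(1)$, as required.

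\emph{Lower bound.} Let $m=\min\{\lfloor L^2/128\rfloor,\lfloor T/(2n+5)\rfloor\}$. The environment plays $m$ independent blocks and then idles. In each block $\zeta$ is uniform, the move is drawn from $\D_\zeta$, and each star is oriented uniformly and independently.

Fix a block and condition on all earlier ones. If $K>2$, an action outside $\{u,v\}$ in a symbol or quiz round has gain at most $-6$, while the whole block offers a gain of at most $3$. Switching to uniform play on $\{u,v\}$ from the first such round onward can only increase the expected gain in this block. So, to bound that gain, we may assume that only $u$ and $v$ are played in those rounds.

Whichever of the two is chosen at a star, it shows a fresh uniform bit and has expected gain $0$. Before the quiz, the player thus holds only a sample from $P_\zeta$. His expected gain is at most $\TV(P_+,P_-)\le4/L$.

On the other hand, $\E[D\mid\zeta]=\zeta$. By Jensen's and Khintchine's inequalities, the best action gains at least $\E|\zeta_1+\dots+\zeta_m|\ge\sqrt{m/2}$ in expectation. The regret in units of gain is at least $\sqrt{m/2}-4m/L\ge\sqrt{m/8}$.
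\end{proof}

\subsection{Unobservable Graphs}

Here the sign stays fixed for the whole game and determines the best action. The hints are the only way to learn it.

\begin{theorem}
\label{th:unobs}
Let $G$ be as in Theorem~\ref{th:main}(iv). From any cube machine one can compute a loss automaton such that, for all $n$ and $T$,
\[
R(T)=O\big(\tau(n)^2+T/n\big).
\]
If there is a balanced run of width $n$ and length $L$, then also $R(T)\ge c\min\{L^2,T/n\}-1$ for an absolute constant $c>0$.
\end{theorem}

\begin{proof}
Let $i$ be an unobservable vertex, let $j\ne i$, and use this pair for hidden rounds and bets. Choose $u$ with an inclusion-maximal out-neighborhood, and $v$ that observes a vertex outside it. The sets $\nout(u)$ and $\nout(v)$ are nonempty and avoid $i$, and no action observes their whole union.

\emph{Blocks.} To \emph{transmit} a pair of bits $(b,b')$, the environment picks a sign $\xi$ and bits $b_k,b'_k$ for $k\ne i$, subject to $\bigoplus_{k\in\nout(u)}b_k=b$ and $\bigoplus_{k\in\nout(v)}b'_k=b'$. It sets
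\[
\ell(k)=\tfrac12+\tfrac1{16}\xi(1+b_k+2b'_k)\quad(k\ne i),\qquad\ell(i)=\ell(j).
\]
It then plays a blind bet of value $z=\frac12(\ell(u)+\ell(v))-\ell(j)$, followed by the round $\ell$.

The block of a move $(w,\zeta)$ contains, for each symbol, a public $1$ and a transmission. The pair is $(b,b)$ for a bit $b$, and either $(0,1)$ or $(1,0)$ for a star. The block ends with a public $0$ and a \emph{prize round}, which is a hidden round of value $\zeta/2$. The idle block is a public $0$. A sequence is legal if all its moves have the same sign $\zeta$, which is a finite-state condition.

In every legal sequence, each action outside $\{i,j\}$ loses at least as much as $j$. The actions $i$ and $j$ tie in every transmission. So, up to $O(1)$, the best action is $i$ if $\zeta=1$ and $j$ otherwise.

\emph{Upper bound.} In each transmission the player stakes $1$ on the bet, and then plays $u$ or $v$ uniformly at random. The gain $z$ from the bet cancels his expected excess loss $z$ in the third round. He decodes $b$ or $b'$, and so reads a uniform completion $x$ of each word.

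In a prize round he plays $i$ if the sum of the values $h(x)$ so far is positive, and $j$ otherwise. By Lemma~\ref{lem:hint}(a) and Hoeffding's inequality, he errs on the $k$-th move of length at most $n$ with probability at most $\exp(-k/(8\tau(n)^2))$. These probabilities sum to at most $8\tau(n)^2$. There are at most $T/n$ other prize rounds.

\emph{Lower bound.} Let $m=\min\{\lfloor L^2/48\rfloor,\lfloor T/(4n+2)\rfloor\}$. Draw $\zeta$ uniformly, play $m$ independent moves from $\D_\zeta$, and then idle. In each transmission, draw the orientation of a star, the bits $b_k,b'_k$ and the sign $\xi$ afresh and uniformly, subject to the constraints.

All observable losses in a hidden round are constant, so $\xi$ is still uniform when the player acts in the third round. Given his observations and $\zeta$, every action thus has expected loss at least $\frac12$ in each round of a transmission, with equality for $i$ and $j$. These rounds contribute nonnegative expected regret.

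Every action misses a share of $b$ or a share of $b'$. What it observes can therefore be generated from at most one of these two bits, and at a star either bit alone is uniform. So the player's entire transcript can be generated from $m$ independent samples of $P_\zeta$. Its laws under the two signs are within total variation $\sqrt{12m/L^2}\le\frac12$. In each prize round he then errs with probability at least $\frac14$, at a cost of at least $\frac12$. The regret is at least $m/8$.
\end{proof}

\section{Weakly Observable Graphs}
\label{sec:weak}

A weakly observable graph may have only one informative action, as in the revealing action problem. Then there is no choice between two views, and we need a different construction. Every such graph does have actions $i\ne j$ neither of which observes $i$, so it supports blind bets. We use them to force the \emph{player} to carry out a computation in his stakes.

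\begin{theorem}
\label{th:weak}
If $G$ is weakly observable and $\beta\in\Pi$ is positive, there is a loss automaton with exponent $2\beta/(1+3\beta)$. It can be computed from a program for a sequence defining $\beta$, together with positive rational lower and upper bounds on $\beta$.
\end{theorem}

The computation is a product of matrices, supplied by the following lemma. See Appendix~\ref{app:proofs} for its proof.

\begin{lemma}
\label{lem:matrix}
From the same data one can compute an infinite regular language $W$, an integer $\lambda\ge2$, vectors $y_0\in\{0,1\}^{10}$ and $o\in\mathbb Z^{10}$ with $\|o\|_1\le5$, and for each letter $a$ a rational matrix $M_a$ with $\|M_a\|_{\infty\to\infty}\le1$, such that $\phi(w)=o\cdot M_{w_n}\cdots M_{w_1}y_0$ is positive on $W$ and
\[
\limsup_{w\in W,\ |w|\to\infty}\frac{\log_\lambda(1/\phi(w))}{|w|}=\beta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
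For $w\in W$ of length $n$, introduce variables $h_\emptyset\in\mathbb R$, and $h_t\in\mathbb R^{10}$ and $a_t\in\mathbb R$ for $0\le t\le n$. The \emph{prize form} is the linear form $o\cdot h_n+a_n$. The \emph{checking forms} are
\[
\pm(h_\emptyset y_0-h_0)_q,\qquad\pm(M_{w_t}h_{t-1}-h_t)_q,\qquad-a_0,\qquad\lambda a_{t-1}-a_t,
\]
for $1\le q\le10$ and $1\le t\le n$. The absolute values of the coefficients of any form sum to at most $\lambda+5$. Let $\kappa=1/(8(\lambda+5))$.

\emph{Blocks.} The environment picks $w\in W$ and one form $F$. The block has one blind bet for each scalar variable, whose value is $\kappa$ times the coefficient of that variable in $F$. The bets for $h_\emptyset,h_0,a_0$ come first. Then, for $t=1,\dots,n$, public bits announce $w_t$, and the bets for $h_t,a_t$ follow. Finally, public bits announce the end of the word and whether $F$ is the prize form. If it is, the block ends with a \emph{prize round}, a hidden round of value $\frac12$ or $-\frac12$ at the environment's choice. Otherwise it ends with a public $0$.

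Each form involves at most two consecutive groups of bets, so the blocks form a regular language. All blocks for a given $w$ have the same length, which is $O(n)$. If we identify each variable with the stake on its bet, the player's expected gain from the bets is $\kappa F$, against both $i$ and $j$. Every other action always loses at least as much as $j$.

\emph{Upper bound.} Fix $b>\beta$ and $\eps\in(0,1)$, and put $\gamma=b/(1+b)$. The player stakes
\[
h_\emptyset=1,\qquad h_t=M_{w_t}\cdots M_{w_1}y_0,\qquad a_t=\min\{1,\eps\lambda^t\}.
\]
These stakes lie in $[-1,1]$ and use only letters already announced. Every checking form evaluates to at least $-\eps$. The prize form evaluates to $\phi(w)+\min\{1,\eps\lambda^n\}$.

By Lemma~\ref{lem:matrix}, there is $c\in(0,1]$ with $\phi(w)\ge c\lambda^{-bn}$ on $W$. If $\lambda^n\le\eps^{-1/(1+b)}$, the first term of the prize form is at least $c\eps^\gamma$. Otherwise the second is at least $\eps^\gamma$. So the player gains at least $\kappa c\eps^\gamma$ before each prize round.

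On the prize rounds he runs \textsc{Exp3.G} with the doubling trick, which has regret $O(m^{2/3})$ over any $m$ rounds on a fixed weakly observable graph \citep[Theorem~2]{ACDK15}. An unfinished block contributes $O(1)$. Hence
\[
R(T)\le\eps T+\max_{m\ge0}\big\{O(m^{2/3})-\kappa c\eps^\gamma m\big\}+O(1)=O(\eps T+\eps^{-2\gamma}).
\]
Taking $\eps=T^{-1/(1+2\gamma)}$ gives the exponent $2b/(1+3b)$. Now let $b$ decrease to $\beta$.

\emph{Lower bound.} Fix $w\in W$ of length $n$. Let $r_n=o$ and $r_{t-1}=M_{w_t}^\top r_t$, so that $\|r_t\|_1\le5$. Telescoping gives the identity of linear forms
\begin{multline*}
(o\cdot h_n+a_n)+r_0\cdot(h_\emptyset y_0-h_0)+\sum_{t=1}^nr_t\cdot(M_{w_t}h_{t-1}-h_t)\\
+\lambda^n(-a_0)+\sum_{t=1}^n\lambda^{n-t}(\lambda a_{t-1}-a_t)=\phi(w)\,h_\emptyset .
\end{multline*}
The left side is a nonnegative combination of the allowed forms. The prize form has weight $1$, and the total weight is $\Lambda=O(\lambda^n)$. The environment plays $N$ blocks with the word $w$, drawing their forms independently in proportion to these weights. Every bet then has mean value $0$, except the first, whose mean is $\kappa\phi(w)/\Lambda$.

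The number $J$ of prize rounds is binomial with mean $m=N/\Lambda$. Assume $m\ge64$ and let $\Delta=m^{-1/3}$. The environment draws a uniform sign $\sigma$. In prize rounds it draws $\ell(i)$ independently from the Bernoulli law with mean $\frac12-\sigma\Delta$. We compare the player with $i$ if $\sigma=1$, and with $j$ otherwise.

Consider first the bets of one block. The absolute values of their rounds sum to at most $\frac14$, whereas playing outside $\{i,j\}$ once costs $\frac12$ relative to $j$. Playing $j$ from the first such round to the end of the bets is therefore no worse. A player who uses only $i$ and $j$ in the bets learns nothing about $F$ until they are over. So any player's expected gain from these bets is at most $\kappa\phi(w)/\Lambda$. Over all blocks it is at most $m\phi(w)$.

For the prize rounds, condition on all the forms. Let $Q$ be the expected number of prize rounds played outside $\{i,j\}$ when $\sigma=1$. If $Q>1/(32\Delta^2)$, the expected regret on prize rounds is at least $1/(128\Delta^2)$. Otherwise, since only these rounds reveal $\ell(i)$, the chain rule bounds the KL-divergence between the two transcript laws by $16\Delta^2Q\le\frac12$. By Pinsker's inequality, the player then misses the better action with probability at least $\frac14$ in each prize round, and his regret is at least $\Delta J/4$. Chebyshev's inequality gives $J\ge m/2$ with probability at least $\frac12$. Altogether,
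\[
R(T)\ge m^{2/3}/256-m\phi(w),
\]
where $T=O(nN)$ is the total length of the blocks.

Take a sequence of words with $n\to\infty$ and $\phi(w)=\lambda^{-(\beta+o(1))n}$, and let $N=\lfloor\Lambda(512\phi(w))^{-3}\rfloor$. Then $R(T)=\Omega(\phi(w)^{-2})=\lambda^{(2\beta+o(1))n}$ and $T\le\lambda^{(1+3\beta+o(1))n}$, which gives the matching exponent.
\end{proof}

\section{Proof of Theorems~\ref{th:main} and~\ref{th:undec}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For each $T$, the number $R(G,\A,T)$ is the value of a finite zero-sum game with rational payoffs. It is therefore computable, and $\rho(G,\A)\in\Pi$. Restricting the environment cannot increase the regret. So, by \citet[Theorem~1]{ACDK15}, the exponent is at most $1/2$ for strongly observable graphs and at most $2/3$ for weakly observable ones. It is always at most $1$.

The endpoints are attained by one-state automata. The zero loss function gives exponent $0$. Allowing all losses in $\{0,\frac12,1\}$ gives the right endpoint, since the classical lower bounds use only these values. Case (i) now follows from Theorem~\ref{th:full}.

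The maps
\[
\beta\mapsto\frac{\beta}{1+2\beta},\qquad\beta\mapsto\frac{2\beta}{1+3\beta},\qquad\beta\mapsto\frac{2\beta}{1+2\beta}
\]
are increasing bijections from $(0,\infty)$ onto the interiors of the intervals in (ii), (iii) and (iv). Their inverses preserve membership in $\Pi$: clip a defining sequence to a closed rational subinterval around its upper limit, and apply the inverse termwise. So it suffices to realize these three values for each positive $\beta\in\Pi$. For (iii) this is Theorem~\ref{th:weak}.

For (ii) and (iv), take $f$ from Lemma~\ref{lem:slow} and the machine from Lemma~\ref{lem:program}. Then $\tau(n)\le n^{\beta+o(1)}$. With $n=\lceil T^{1/(1+2\beta)}\rceil$, Theorems~\ref{th:strong} and~\ref{th:unobs} bound the exponents by $\beta/(1+2\beta)$ and $2\beta/(1+2\beta)$. Conversely, let $d\to\infty$ with $f(d)/d\to\beta$, and take $L=2d\,2^{f(d)}$ and $T=2^dL^2$. The two lower bounds are $\Omega(L)$ and $\Omega(L^2)$, and $L=T^{\beta/(1+2\beta)+o(1)}$.

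If $\beta$ is rational, use instead $f(d)=\max\{0,\lceil\beta d\rceil-\lceil\log_2d\rceil\}$. Then $\tau(n)=O(n^\beta)$ and $L=\Theta(2^{\beta d})$. Choosing $n$ and $2^d$ of order $T^{1/(1+2\beta)}$ makes the bounds match up to constants for all large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
Case (i) is Theorem~\ref{th:full}. For the others we reduce from the halting problem. Given a Turing machine $U$, let $f(d)=\infty$ if $U$ halts within $d$ steps on the empty input, and $f(d)=0$ otherwise. This function is linear-time, so Lemma~\ref{lem:program} applies.

If $U$ never halts, then $\tau(T)=O(\ln T)$, and Theorems~\ref{th:strong} and~\ref{th:unobs} with $n=T$ give regret $O(\ln T)$ and $O(\ln^2T)$. If $U$ halts, there are arbitrarily long balanced runs of bounded width, and the regret is $\Omega(\sqrt T)$ and $\Omega(T)$. This proves (ii) and (iv).

For (iii), let $\beta$ and $\beta'$ be the rationals corresponding to $\rho$ and $\rho'$. Apply Theorem~\ref{th:weak} to the sequence whose $k$-th term is $\beta'$ if $U$ halts within $k$ steps, and $\beta$ otherwise.
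\end{proof}

\begin{thebibliography}{21}

\bibitem[Alon et~al.(2015)]{ACDK15}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren. Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015. Numbering as in arXiv:1502.07617.

\bibitem[Auer et~al.(2002)]{Auer02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bart\'ok et~al.(2014)]{Bartok14}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari. Partial monitoring---classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4):967--997, 2014.

\bibitem[Ben-David et~al.(2019)]{BD19}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 1:44--48, 2019.

\bibitem[Cesa-Bianchi et~al.(2026)]{CB26}
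N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, E.~Esposito, F.~Fusco, and T.~Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.

\bibitem[Chen et~al.(2021)]{Chen21}
H.~Chen, Z.~Huang, S.~Li, and C.~Zhang. Understanding bandits with graph feedback. In \emph{NeurIPS}, 2021.

\bibitem[Eldowa et~al.(2023)]{Eldowa23}
K.~Eldowa, E.~Esposito, T.~Cesari, and N.~Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In \emph{NeurIPS}, 2023.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Hanneke and Yang(2023)]{HY23}
S.~Hanneke and L.~Yang. Bandit learnability can be undecidable. In \emph{COLT}, 2023.

\bibitem[Hochman and Meyerovitch(2010)]{HM10}
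M.~Hochman and T.~Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Annals of Mathematics}, 171(3):2011--2038, 2010.

\bibitem[Hooper(1966)]{Hooper66}
P.~K. Hooper. The undecidability of the Turing machine immortality problem. \emph{Journal of Symbolic Logic}, 31(2):219--234, 1966.

\bibitem[Kilian(1988)]{Kilian88}
J.~Kilian. Founding cryptography on oblivious transfer. In \emph{STOC}, 1988.

\bibitem[Koc\'ak and Carpentier(2023)]{KC23}
T.~Koc\'ak and A.~Carpentier. Online learning with feedback graphs: The true shape of regret. In \emph{ICML}, 2023.

\bibitem[Lattimore(2022)]{L22}
T.~Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. In \emph{COLT}, 2022.

\bibitem[Lattimore and Szepesv\'ari(2019)]{LS19}
T.~Lattimore and C.~Szepesv\'ari. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. In \emph{ALT}, 2019.

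\bibitem[Madani et~al.(2003)]{MHC03}
O.~Madani, S.~Hanks, and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147:5--34, 2003.

\bibitem[Mannor and Shamir(2011)]{MS11}
S.~Mannor and O.~Shamir. From bandits to experts: On the value of side-observations. In \emph{NIPS}, 2011.

\bibitem[Mohri and Yang(2017)]{MY17}
M.~Mohri and S.~Yang. Online learning with automata-based expert sequences. arXiv:1705.00132, 2017.

\bibitem[Paterson(1970)]{Paterson70}
M.~S. Paterson. Unsolvability in $3\times3$ matrices. \emph{Studies in Applied Mathematics}, 49:105--107, 1970.

\bibitem[Rakhlin et~al.(2011)]{RST11}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. In \emph{NIPS}, 2011.

\bibitem[Zheng and Weihrauch(2001)]{ZW01}
X.~Zheng and K.~Weihrauch. The arithmetical hierarchy of real numbers. \emph{Mathematical Logic Quarterly}, 47(1):51--65, 2001.

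\end{thebibliography}

\appendix

\section{Additional Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:slow}}

Take a Turing machine that prints a sequence defining $\beta$, clipped to $[0,P]$, completing at most one term per step. On input $1^d$, convert $d$ to binary and run this machine for $\lfloor\log_2d\rfloor$ steps. Let $b$ be the last term completed, or $0$ if there is none, and output $\lfloor bd\rfloor$ in unary. The conversions take $O(d)$ time and the rest takes polylogarithmic time. Every term is used for at least one and at most finitely many values of $d$. Hence $\limsup_df(d)/d=\beta$.\qed

\subsection{Proof of Lemma~\ref{lem:program}}

There are two difficulties. The time bound must hold from every string, including those that no proper computation reaches, as in the immortality problem of \citet{Hooper66}. Also, the bound may be far smaller than the time needed to scan the string. Random bisection solves both: it measures the length of the string quickly, and it is a clock that runs out from any starting position.

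\paragraph{Programs.}
A \emph{board} has $N\ge1$ cells, each with a fixed number of binary tracks. Some tracks are reserved for \emph{pebbles}; such a track contains at most one $1$, which marks the position of its pebble. There is also a two-bit \emph{coin register}. A program is a finite list of instructions with specified successors. It may \emph{halt}, or \emph{test} a regular property of the board and register and branch on the result. Each remaining instruction has a goal:
\begin{itemize}[nosep]
\item \emph{write}: a given data bit under a given pebble has a given value;
\item \emph{lift}: a given pebble is absent;
\item \emph{drop}: a given pebble is present;
\item \emph{prepare}: the register has even parity;
\item \emph{toss}: the register has odd parity.
\end{itemize}
By inserting trivial tests, we ensure that no instruction succeeds itself and no two succeed each other.

A configuration is encoded by one bit per instruction, followed by the register and the cells. Normally, only the bit of the current instruction is set. If its goal is unmet, the available moves are the flips of a single relevant bit that meet it. Here the flip of a bit of $x$ is the move that stars this bit and has sign $\chi(x)$, so its only tail is $x$. The exception is \emph{toss}, whose move stars both register bits. Its tails have register $00$ or $11$, and its heads have register $01$ or $10$.

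If the goal is met, or the instruction is a test, the only move sets the bit of the successor. If the bits of an instruction and one of its successors are set, the only move clears the former. No other string has a move. A finite automaton can recover the tails of a given move and check these conditions, so this is a cube machine. Every completed instruction takes two or three moves.

To place a pebble at a regularly specified position, such as an end of the board or a cell next to another pebble, we lift it, drop it, and halt unless a test confirms the position. The controller can only comply or end the run. With pebbles as heads, a step of a multitape Turing machine thus takes $O(1)$ instructions; we halt if a pebble must leave the board. Likewise, \emph{prepare}, \emph{toss} and a test of the register yield a fair coin under every controller.

\paragraph{The program.}
The board has a read-only input track, and $d$ denotes the length of its initial run of ones. It also has a counter track and work tapes. Let $\TM$ be a Turing machine that computes $f(d)$ and adds one to the binary number in the first $f(d)$ cells of the counter. It rejects on overflow and accepts otherwise. If $f(d)=\infty$, it simply accepts. Choose an integer $c$ such that $\TM$ finishes within $cd$ steps for all $d\ge1$.

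We can reset $\TM$ in $O(1)$ instructions, whatever its work tapes contain. Indeed, an extra pebble on each work tape marks the frontier of the visited cells, and a cell is blanked when it is first visited.

The program repeats \emph{phases}. A phase resets $\TM$ and performs $c$ \emph{sweeps}. It then starts a new phase if $\TM$ has accepted, and halts otherwise. A sweep sets an interval $I$, marked by two pebbles, to be the whole board. Then, moving a third pebble along the initial ones of the input, it does the following $d$ times:
\begin{enumerate}[nosep]
\item let the controller cut $I$ into two nonempty intervals, and halt if it fails to do so;
\item replace $I$ by one of the two, chosen by a fair coin;
\item simulate one step of $\TM$, unless $\TM$ has finished.
\end{enumerate}

\paragraph{Proof of (a).}
If a cut produces lengths $l_1$ and $l_2$, then $\frac12(\log_2l_1+\log_2l_2)\le\log_2(l_1+l_2)-1$. So the nonnegative quantity $\log_2|I|$ drops by at least $1$ in expectation at each cut. A sweep therefore makes $O(\log(2N))$ moves in expectation, from any configuration and under any controller. The same holds for the time until the run stops or a new phase begins. If $Y$ counts the phases begun at their first instruction, the expected length of the run is $O((1+\E Y)\log(2N))$.

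Suppose that $2^d>2N$. The expected length of $I$ halves at each cut, and $I$ stays nonempty. So a sweep completes its $d$ cuts with probability at most $N2^{-d}<\frac12$, and $\E Y\le2$. Suppose instead that $1\le d\le\log_2(2N)$ and $f(d)$ is finite. Each counted phase that leads to another increments the counter, so $Y\le2^{f(d)}$. If $f(d)=\infty$ in this range, the claimed bound is vacuous. If $d=0$, then $\TM$ is never run and $Y\le1$. Since $N\le n$, part (a) follows.

\paragraph{Proof of (b).}
Take $N=(c+2)2^d$ cells, the input $1^d$, a zero counter and an odd register, and start at the beginning of a phase. The controller places all pebbles correctly and cuts intervals as evenly as possible. At each \emph{prepare} it flips a uniformly random register bit.

After $k\le d$ cuts we have $|I|\ge2^{d-k}$, so every sweep is completed, and $\TM$ has enough time and space. The run therefore contains $2^{f(d)}$ phases, each of at least $2d$ moves.

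A one-star move has a single tail and a single head, so only tosses need checking for balance. The register is odd before every \emph{prepare}. Afterwards it is uniform on $\{00,11\}$, independently of the earlier history. That history already determines the time and the word of the following toss. Given the toss move, its tail is thus uniform, and so is its head by definition. Truncating the run after $L$ moves proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:matrix}}

We use the encoding of word equality by matrices due to \citet{Paterson70}. Choose an integer $P>\beta$. Lemma~\ref{lem:slow}, applied to $\beta/P$, gives a linear-time $f$ with $f(d)\le d$ and $\limsup_df(d)/d=\beta/P$. By tape compression, there is a deterministic one-tape machine, confined to $d$ cells, that accepts $1^p0^{d-p}$ exactly when $p=f(d)$. It keeps its input on a read-only track, and makes at least one step.

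A \emph{row} is a word with two lines, followed by a separator. Its upper line is a nonhalting configuration and its lower line is the next configuration. Let $W$ consist of the sequences of rows in which the first upper line is an initial configuration on some input $1^p0^{d-p}$ and the last lower line is accepting. Letters carry tags indicating whether they lie in the first row and whether they lie in the last. This language is regular.

Call $w\in W$ \emph{valid} if each lower line equals the next upper line. Call a letter \emph{marked} if its read-only track holds a $1$. There is exactly one valid word for each $d\ge1$, and the fraction of its letters that are marked is $f(d)/(d+1)$.

Concatenate the lower lines of all rows but the last, with their separators, and read the result as an integer $X$ in a fixed base, using distinct nonzero digits. Define $Y$ likewise from the upper lines of all rows but the first. Then $w$ is valid exactly when $X=Y$. As $w$ is read, the vector $(X,Y,1)$ starts at $(0,0,1)$, and each letter updates it by a fixed integer matrix. The same is true of its tensor square, which has nine coordinates. Let $B\ge2$ be an integer bounding the $\ell_\infty$ operator norms of these $9\times9$ matrices, and divide each by $B$.

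Choose an integer $\lambda\ge2$ with $\lambda^\beta\ge B$, using the given lower bound on $\beta$. Add a tenth coordinate that starts at $1$ and is multiplied by $\lambda^{-P}$ at each marked letter. For a word of length $n$ with $k$ marked letters, an output vector of $\ell_1$-norm $5$ gives
\[
\phi(w)=B^{-n}(X-Y)^2+\lambda^{-Pk}>0 .
\]
An invalid word has $\phi(w)\ge B^{-n}\ge\lambda^{-\beta n}$. The valid word for $d$ has $n^{-1}\log_\lambda(1/\phi(w))=Pf(d)/(d+1)$. The upper limit over $W$ is therefore $\beta$.\qed

\section{Connections to Partial Monitoring}

In finite partial monitoring, the environment fixes an arbitrary sequence of outcomes $y_1,y_2,\dots$ from a finite set. The player pays a known function of $(I_t,y_t)$ and receives a signal, which is another known function of $(I_t,y_t)$. Say that a game has \emph{one-step signal memory} if the signal may depend on $(I_t,y_{t-1},y_t)$, where $y_0$ is a dummy symbol. The losses remain memoryless, and the environment remains unrestricted.

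\begin{theorem}
Every number in $\Pi\cap[1/2,1]$ is the regret exponent of a finite game with four actions and one-step signal memory. For such games, no algorithm distinguishes regret $O(\sqrt T)$ from regret $\Omega(T)$.
\end{theorem}

\begin{proof}
Given a cube machine, take a finite automaton whose first edge fixes a sign $\zeta$, which all later edges carry. Its walks spell moves of sign $\zeta$, with one edge per symbol. That edge is labeled by a pair $(b,b')$ as in the proof of Theorem~\ref{th:unobs}. Each move is followed by a prize edge, and idle edges are allowed between moves.

The outcomes of the game are the edges. An action consists of a guess of the sign and a choice between $b$ and $b'$. The loss is $1$ if the outcome is a prize edge whose sign differs from the guess, and $0$ otherwise. The signal gives the type of the edge and, on a symbol edge, the chosen bit. However, if $y_t$ does not continue the walk from $y_{t-1}$ (or from the start state, when $t=1$), the signal is $y_t$ itself.

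Until the first such violation, the strategy and the hard distribution from Theorem~\ref{th:unobs} apply, with no need for bets or shares. From the violation onward, the player knows the type and sign of each outcome at the end of its round, because the sign can change only at another violation. He thus has full feedback, and runs Hedge on the remaining rounds. Both bounds of Theorem~\ref{th:unobs} therefore hold, with $O(\sqrt T)$ added to the upper one. The choices of $f$ in Section~\ref{sec:proofs} complete the proof.
\end{proof}

\end{document}
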